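\documentclass{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\operatorname{Pr}}

\title{On the existence of admissible bounds on the mean\\ of a bounded distribution\\ at almost every confidence level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study lower confidence bounds for the mean of an arbitrary distribution on $[0,1]$ from an i.i.d.\ sample. A valid bound is admissible if no other valid bound is at least as large at every sample. We prove that Borel measurable admissible bounds exist for every sample size $n$ and every transcendental error level $\alpha$, hence for all but countably many levels. At these levels every continuous valid bound, including Gaffke's, lies below an admissible bound after an arbitrarily small downward shift. If also $\alpha<1/2$, some admissible bound is within $O(1/n)$ of the normal-theory bound at every sample, and this rate is optimal. On each finite support the last statement holds for all $\alpha<1/2$. We also construct a nested family of bounds, indexed by all $\alpha\in(0,1)$, that is admissible as a family. In contrast with finite supports, the admissible bounds need not form a complete class: for $n=2$ and $\alpha\le1/6$ we give a valid Borel bound with no measurable admissible bound above it, even after a small shift.
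\end{abstract}

\tableofcontents

\section{Introduction}
Suppose that we observe $n$ independent draws from an unknown distribution $F$ on $[0,1]$, such as the fractions by which audited accounts are overstated. We must report a number that exceeds the mean of $F$ with probability at most $\alpha$. A rule that achieves this for every $F$ is a \emph{valid} lower bound. It is \emph{admissible} if no other valid rule reports at least as much on every sample and more on some sample.

\citet{LMB} described the admissible bounds when $F$ has a known finite support. They start from the construction of \citet{Buehler}, which gives the greatest valid bound consistent with a given order of the samples. Extending a result of \citet{Wang}, they show that the admissible bounds are exactly the Buehler bounds that no reordering of tied samples changes. They leave open how to find admissible bounds that are tractable, how to approximate them without losing validity, and what happens on infinite or uncountable supports.

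For continuous supports, optimality within a fixed order has since been studied by \citet{PLM} and \citet{BLM}. Valid and asymptotically efficient bounds on $[0,1]$ go back to \citet{RW}. The leading example is now the bound of \citet{Gaffke}, also studied by \citet{LMT}, which was proved valid by \citet{VT} and efficient by \citet{Ming}. The last paper is the closest to ours. It shows that Gaffke's p-value is inadmissible and finds its admissible improvement for $n=2$. For general $n$, it uses a countable greedy procedure to construct a p-value that is admissible among symmetric \emph{monotone} rules. That notion of admissibility refers to observations that are independent but need not be identically distributed. In the problem of \citet{LMB}, a competitor need only be valid under i.i.d.\ sampling, and it need not be monotone. To our knowledge, it was not known for general $n$ whether any bound on $[0,1]$ is admissible in this sense.

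The difficulty is as follows. On a finite sample space one reaches an admissible bound by raising the samples one at a time. On the interval there are uncountably many samples, and raising one can prevent raising another. Zorn's lemma yields a maximal function that is valid for finitely supported distributions, but its error probability under other distributions may be undefined. We show that this can really happen. We also show how to avoid it, by raising a continuum of samples in a single step.

Our results are the following.
\begin{itemize}
\item \textbf{Existence of admissible bounds on the interval.} For every $n$, every transcendental $\alpha\in(0,1)$, every continuous valid bound $B$ and every $\epsilon>0$, Theorem~\ref{thm:exist} gives an admissible Borel bound $A\ge B-\epsilon$. An example of such a level is $\alpha=e^{-3}\approx0.0498$.
\item \textbf{All levels at once.} For every $n$ and $\epsilon>0$, Theorem~\ref{thm:family} gives a nested family of bounds, valid at every $\alpha\in(0,1)$, that is admissible among nested families and is nowhere more than $\epsilon$ below Gaffke's family.
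\item \textbf{Admissible bounds with a simple formula up to $O(1/n)$.} For transcendental $\alpha<1/2$, Theorem~\ref{thm:normal} gives an admissible bound on $[0,1]$ that differs from $\bar x-z\hat\sigma/\sqrt n$ by at most $C(\alpha)/n$ at \emph{every} sample, where $z$ is the upper $\alpha$ normal quantile. On a finite support the same holds for every $\alpha<1/2$, with a constant that also depends on the size of the support. These bounds therefore have valid approximations, accurate to $O(1/n)$, that take $O(n)$ operations to compute.
\item \textbf{Failure of the complete class property.} For $n=2$ and $\alpha\le1/6$, Theorem~\ref{thm:fail} gives a valid Borel bound $B$ and an $\epsilon>0$ such that no admissible Borel bound lies above $B-\epsilon$. So the continuity assumption in the first result cannot simply be dropped.
\end{itemize}
The main tool is Theorem~\ref{thm:sep}, which keeps certain atoms of a least favorable distribution apart. It is the only source of the transcendence assumption. We do not settle existence on $[0,1]$ at a single algebraic level such as $\alpha=1/20$.

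\subsection{Some basic definitions}
The support $S$ is $[0,1]$ unless stated otherwise. The \emph{sample space} $\Omega=\Omega(S,n)$ consists of the sorted $n$-tuples from $S$. We write $\mu(F)$ for the mean of $F$, and $\pr_F(U)$ for the probability that a sorted i.i.d.\ sample from $F$ falls in $U$. A distribution \emph{charges} a point or a sample if it gives it positive probability.

\begin{definition}[bound, validity, admissibility]
A \textbf{bound} is a Borel function $B:\Omega\to[0,1]$. It is \textbf{valid} at level $\alpha\in(0,1)$ if $\pr_F\{B>\mu(F)\}\le\alpha$ for every $F$ on $S$. It is \textbf{admissible} if it is valid and the only valid bound $A\ge B$ is $B$ itself.
\end{definition}

\begin{definition}[central optimization problem]
For a Borel set $U\subseteq\Omega$, let
\[
v(U)=\inf\{\mu(F):\pr_F(U)>\alpha\},\qquad \inf\emptyset=\infty .
\]
\end{definition}

Directly from these definitions,
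\begin{equation}\label{eq:basic}
\text{if $B$ is valid and $B\ge t$ on $U$, then } t\le v(U).
\end{equation}
For example, distributions on $\{0,a\}$ show that $B(a,\dots,a)\le\alpha^{1/n}a$. \citet{LMB} allow bounds to be infinite. This makes no difference: since $B(1,\dots,1)<1$, replacing the value $1$ by $\infty$ turns an admissible bound in our sense into one in theirs.

\section{From finite supports to the interval}
A bound below a valid bound is valid. We need three more elementary facts.

\begin{lemma}[operations that preserve validity]\label{lem:elem}
\leavevmode
\begin{enumerate}
\item[(a)] The limit of an increasing sequence of valid bounds is valid.
\item[(b)] Let $\lfloor\cdot\rfloor$ round each observation down to a fixed finite set containing $0$. If $B$ is valid, so is $\x\mapsto B(\lfloor\x\rfloor)$.
\item[(c)] A bound that is valid for all finitely supported distributions is valid.
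\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the error sets increase to the error set of the limit. In (b), rounding down does not increase the mean. For (c), suppose that $B$ fails at $F$. Choose $t>\mu(F)$ with $\pr_F\{B>t\}>\alpha$, and let $F_M$ be the empirical distribution of $M$ draws from $F$. Then $\mu(F_M)\to\mu(F)$ and $\pr_{F_M}\{B>t\}\to\pr_F\{B>t\}$ in probability, by the law of large numbers for bounded $V$-statistics. So $B$ fails at some realization of some $F_M$.
\end{proof}

\begin{definition}[ceiling]
For a valid bound $B$, the \textbf{ceiling} $\overline B(\x)$ is the largest $r\in[B(\x),1]$ such that $B$ remains valid when its value at the single sample $\x$ is changed to $r$.
\end{definition}

The largest value exists by Lemma~\ref{lem:elem}(a). Moreover,
\begin{equation}\label{eq:ceil}
\text{every valid } A\ge B \text{ satisfies } A\le\overline B .
\end{equation}
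Thus $B$ is admissible exactly when $B=\overline B$; compare Proposition~3.4 of \citet{Ming}. On a countable sample space, raising the samples to their current ceilings one after another produces an admissible bound above any given valid bound.

On the interval, the criterion of \citet{LMB} in terms of ties is no longer sufficient.

\begin{example}
Let $n\ge2$. By Markov's inequality, $(\alpha\prod_ix_i)^{1/n}$ is valid. It dominates $B(\x)=\alpha^{1/n}\min_ix_i$, so $B$ is valid and inadmissible. Now take any total order consistent with $B$ whose upper sets are Borel. The upper set $U$ of $\x$ contains $(1,\dots,1)$ and every $(a,\dots,a)$ with $a>\min_ix_i$. Hence $v(U)\le B(\x)$, with equality by \eqref{eq:basic}. So $B$ is the Buehler bound for every such order, and none of its ties can be broken.
\end{example}

\section{The central optimization problem at a transcendental level}
A set or map is \emph{semialgebraic} if it is described by a finite Boolean combination of polynomial inequalities. It is \emph{$\Q$-semialgebraic} if the coefficients can be taken rational. We use the following standard facts \citep{BCR,vdD}.
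\begin{enumerate}
\item[(S1)] Both classes are closed under first-order definitions. A $\Q$-semialgebraic subset of $\R$ is a finite union of points and intervals with algebraic or infinite endpoints. If it contains a transcendental number, it therefore contains a neighborhood of that number.
\item[(S2)] A $\Q$-semialgebraic surjection has a $\Q$-semialgebraic right inverse.
\item[(S3)] A semialgebraic map on $Y\subseteq\R^2$ is $C^1$ on an open subset of $\R^2$ whose complement in $Y$ has dimension at most one.
\item[(S4)] A semialgebraic function of one variable is piecewise continuous and monotone. In a semialgebraic family the number of pieces is bounded.
\item[(S5)] A polynomial has finitely many critical values.
\end{enumerate}

The next lemma is in the spirit of the \L ojasiewicz gradient inequality.

\begin{lemma}[a gap for directional derivatives]\label{lem:gap}
Let $P$ be a polynomial with rational coefficients, with Hessian form $H_p$ at $p$. Let $\Gamma$ be a relatively open face of a probability simplex, with direction space $\mathcal V$. Let $u\in\mathcal V$ be a rational vector and put $\theta(p)=\nabla P(p)\cdot u$. Call $p\in\Gamma$ \emph{balanced} if
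\[
\theta(p)>0,\qquad H_p[u,u]\ge0,\qquad H_p[y,y]\le0\ \text{ for all $y\in\mathcal V$ with }\nabla P(p)\cdot y=0 .
\]
If $\alpha$ is transcendental, then $\theta$ is bounded away from $0$ on the balanced points with $P(p)=\alpha$.
\end{lemma}
\begin{proof}
Suppose not. The set $Y=\{(P(p),\theta(p)):p\text{ balanced}\}$ is $\Q$-semialgebraic. By (S2) there is a $\Q$-semialgebraic choice of balanced points $p(\beta,t)$, for $(\beta,t)\in Y$, with
\begin{equation}\label{eq:param}
P(p(\beta,t))=\beta,\qquad\theta(p(\beta,t))=t .
\end{equation}
Let $Y^\circ$ consist of the interior points of $Y$ near which this map is $C^1$. By (S3), the set $Y\setminus Y^\circ$ has an infinite fiber over only finitely many $\beta$, and these are algebraic by (S1). By our supposition, the fiber of $Y$ over $\alpha$ contains an interval $(0,t_0)$. Hence $(\alpha,t)\in Y^\circ$ for all small $t>0$. By (S1), every $\beta$ in an open interval $J$ around $\alpha$ has the same property.

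We first control the two partial derivatives as $t\downarrow0$. Let $f$ be a coordinate of $p(\beta,t)$. It takes values in $[0,1]$, so (S4) bounds
\[
\int_J|\partial_\beta f(\beta,t)|\,\1_{Y^\circ}(\beta,t)\,d\beta
\]
uniformly in $t$. For $\beta\in J$, the limit of $|\partial_\beta f(\beta,t)|$ as $t\downarrow0$ exists in $[0,\infty]$ by (S4). By Fatou's lemma it is finite for almost every $\beta\in J$. The condition that it be infinite is $\Q$-semialgebraic in $\beta$, so (S1) shows that it is finite at $\beta=\alpha$. Next, $t\,\partial_tf(\alpha,t)$ also has a limit. This limit is $0$, since otherwise integration in $t$ would make $f$ unbounded. Writing $q=\partial_\beta p(\alpha,t)$ and $w=\partial_tp(\alpha,t)$, we have shown that
\[
|q|\le c_1\ \text{ for small $t$},\qquad t|w|\to0 .
\]

Differentiating \eqref{eq:param} gives, at $p=p(\alpha,t)$,
\[
\nabla P\cdot q=1,\qquad\nabla P\cdot w=0,\qquad H_p[u,q]=0,\qquad H_p[u,w]=1 .
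\]
Let $c_2$ bound the norm of $H_p$ on the simplex, and fix $M>c_2(c_1+1)^2$. The vector $y=u-tq+Mt^2w$ lies in $\mathcal V$ and satisfies $\nabla P\cdot y=t-t=0$. Once $Mt|w|\le1$, we have
\[
H_p[y,y]=H_p[u,u]+2Mt^2+t^2H_p[q-Mtw,\,q-Mtw]\ \ge\ t^2\bigl(2M-c_2(c_1+1)^2\bigr)>0 .
\]
This contradicts the fact that $p$ is balanced.
\end{proof}

\begin{theorem}[separation of atoms]\label{thm:sep}
Let $\alpha\in(0,1)$ be transcendental. For all $k$ and $n$ there is an $\eta=\eta(k,n,\alpha)>0$ with the following property. Let $T\subset[0,1]$ contain $0$ and have at most $k$ points, let $U\subseteq\Omega(T,n)$, and put $P(p)=\pr_p(U)$. Suppose that $p$ minimizes the mean among distributions on $T$ with $P\ge\alpha$. Then:
\begin{enumerate}
\item[(a)] $p$ is a limit of distributions that have the same support as $p$ and satisfy $P>\alpha$.
\item[(b)] If $p$ charges $a<a'$, and $P$ is convex along the segment through $p$ that exchanges mass between $a$ and $a'$, then $a'-a\ge\eta a'$.
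\end{enumerate}
\end{theorem}
\begin{proof}
The function $P$ is a homogeneous polynomial of degree $n$ with integer coefficients. On the simplex its partial derivatives lie in $[0,n]$. Let $\Gamma$ be the relatively open face containing $p$, with direction space $\mathcal V$. By (S5) and (S1), the critical values of $P$ on the affine hull of $\Gamma$ are algebraic. So if $P(p)=\alpha$, then $\nabla P(p)$ does not vanish on $\mathcal V$. This proves (a), the case $P(p)>\alpha$ being trivial.

In (b) we have $\mu(p)>0$. Hence $P(p)=\alpha$, since otherwise we could move a little mass to $0$. By the previous paragraph, the gradients of the active constraints are linearly independent. The first- and second-order necessary conditions for a minimum therefore give a multiplier $\kappa\ge0$ such that
\begin{itemize}
\item $\sum_s s\,y_s\ge\kappa\,\nabla P(p)\cdot y$ for every direction $y$ pointing from $p$ into the simplex, with equality for $y\in\mathcal V$;
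\item $\kappa H_p[y,y]\le0$ for every $y\in\mathcal V$ with $\nabla P(p)\cdot y=0$.
\end{itemize}
Let $u=e_{a'}-e_a\in\mathcal V$. The first condition gives $a'-a=\kappa\theta(p)$, so $\kappa$ and $\theta(p)$ are positive. Applied to $y=e_0-e_{a'}$, it gives $a'\le\kappa n$. Thus
\[
0<\theta(p)\le n(a'-a)/a' .
\]
Convexity gives $H_p[u,u]\ge0$, so $p$ is balanced. The triple $(P,\Gamma,u)$ does not involve the locations of the points of $T$, and for given $k$ and $n$ there are finitely many such triples. Lemma~\ref{lem:gap} now gives a lower bound on $\theta(p)$ that depends only on $k$, $n$ and $\alpha$.
\end{proof}

\section{The existence of admissible bounds}
\subsection{Tame bounds}
We work in a class of bounds for which validity can be checked on a bounded number of atoms. A \emph{partition} $\Pi$ is a finite partition of $[0,1]$ into intervals, called \emph{cells}. A cell may be a single point.

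\begin{definition}[step bounds and tame bounds]
A \textbf{step bound} for $\Pi$ is a bound that depends only on the number of observations in each cell. A sample is \textbf{separated} by $\Pi$ if no cell contains two different values of the sample. Repeated values are allowed. A bound $B$ is \textbf{tame} for $\Pi$ if it is semialgebraic and there is a step bound $B_0\le B$ for $\Pi$ that equals $B$ at every sample not separated by $\Pi$.
\end{definition}

Step bounds are tame, and a bound that is tame for $\Pi$ is tame for every refinement of $\Pi$. The next proof uses an extreme-point argument of the kind in \citet{Hoeffding}.

\begin{lemma}[convexity within cells]\label{lem:convex}
Let $B$ be tame for a partition with $N$ cells.
\begin{enumerate}
\item[(a)] Fix $t$, a finite support and a cell. Hold fixed the weights outside the cell. Then $\pr_p\{B>t\}$ is a convex function of the weights inside the cell.
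\item[(b)] If $B$ is not valid, it fails at a distribution with at most $2N$ atoms.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\{B>t\}$ is the disjoint union of $\{B_0>t\}$ and a set of separated samples. The probability of the first set depends only on the masses of the cells, which are fixed. The probability of a separated sample is a monomial with positive coefficient that involves at most one weight from the cell. This proves (a).

For (b), take a finitely supported $F$ at which $B$ fails, and put $t=\mu(F)$. In one cell, consider all weights on the atoms of $F$ that preserve the mass and first moment of that cell. They form a polytope whose vertices have at most two nonzero entries. By (a), moving to a suitable vertex does not decrease $\pr\{B>t\}$. Do this in each cell in turn. The mean remains $t$.
\end{proof}

\subsection{Raising a continuum of samples at once}
\begin{definition}[box]
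Let $I_1,\dots,I_d$ be disjoint intervals, and let $n_1,\dots,n_d$ be positive integers with sum $n$. The \textbf{box} with sides $I_i$ and multiplicities $n_i$ consists of the samples made of $n_i$ copies of one point of $I_i$, for each $i$. Let $\Pi$ have $N$ cells. The box is \textbf{small} for $(\Pi,\alpha)$ if each side lies in a cell, different sides lie in different cells, and each side $I\ne\{0\}$ satisfies
\[
\sup I-\inf I<\eta(2N+1,n,\alpha)\,\inf I .
\]
\end{definition}

\begin{proposition}[simultaneous raising]\label{prop:raise}
Let $\alpha$ be transcendental, let $B$ be valid and tame for $\Pi$, and let $Q$ be a box that is small for $(\Pi,\alpha)$. Let $B'$ equal $\overline B$ on $Q$ and $B$ elsewhere. Then $B'$ is valid and tame for $\Pi$.
\end{proposition}
\begin{proof}
The samples of $Q$ are separated, so raising $B$ to $r$ at one $\x\in Q$ gives a bound that is tame for $\Pi$. By Lemma~\ref{lem:convex}(b), its validity is a statement about $2N$ locations and $2N$ weights. This is a first-order condition on $(\x,r)$. Hence $\overline B$ is semialgebraic on $Q$ by (S1), and $B'$ is tame for $\Pi$.

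Suppose that $B'$ is not valid. It then fails at some $F$ with at most $2N$ atoms. Let $T$ consist of these atoms and $0$, and set
\[
U=\{\x\in\Omega(T,n):B'(\x)>\mu(F)\},\qquad\rho=\min_UB'>\mu(F).
\]
Let $p$ minimize the mean among distributions on $T$ with $\pr_p(U)\ge\alpha$. Then $\mu(p)\le\mu(F)<\rho$. By Lemma~\ref{lem:convex}(a) and Theorem~\ref{thm:sep}(b), $p$ charges at most one point of each side of $Q$. By Theorem~\ref{thm:sep}(a), there is an $F'$ with the same support as $p$ such that $\pr_{F'}(U)>\alpha$ and $\mu(F')<\rho$. So $B'$ fails at $F'$.

But $F'$ charges at most one sample of $Q$. On the samples charged by $F'$, the bound $B'$ therefore agrees with $B$ raised to its ceiling at no more than one sample. That bound is valid, which is a contradiction.
\end{proof}

Call a box \emph{rational} if each side is $\{0\}$ or a closed subinterval of $(0,1]$ with rational endpoints. There are countably many rational boxes, and they cover $\Omega$.

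\begin{theorem}[existence of admissible bounds]\label{thm:exist}
Let $n\ge1$ and let $\alpha\in(0,1)$ be transcendental.
\begin{enumerate}
\item[(a)] For every valid step bound $B$ there is an admissible bound $A\ge B$. It can be chosen semialgebraic on every rational box.
\item[(b)] For every continuous valid bound $B$ and every $\epsilon>0$ there is an admissible bound $A\ge B-\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), enumerate the rational boxes as $Q_1,Q_2,\dots$ and put $B^0=B$. Suppose that $B^{j-1}$ is valid and tame for $\Pi$. Refine $\Pi$ so that every side of $Q_j$ is a union of cells. The sides other than $\{0\}$ are bounded away from $0$, so $Q_j$ is a finite union of small boxes. Apply Proposition~\ref{prop:raise} to these boxes in turn, always with the same partition, and call the result $B^j$. It is valid and tame. By \eqref{eq:ceil}, every valid bound above $B^j$ equals $B^j$ on $Q_j$.

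The increasing limit $A$ of the $B^j$ is Borel, and it is valid by Lemma~\ref{lem:elem}(a). Every valid $A'\ge A$, including $A$ itself, equals $B^j$ on $Q_j$ for all $j$. Hence $A'=A$.

For (b), $B$ is uniformly continuous, so $B(\lfloor\x\rfloor)\ge B(\x)-\epsilon$ for a sufficiently fine grid. The left side is a valid step bound by Lemma~\ref{lem:elem}(b), and (a) applies.
\end{proof}

\subsection{All confidence levels at once}
Let $(D_0,\dots,D_n)$ be uniform on the probability simplex. Gaffke's bound $G_\alpha(\x)$ is the $\alpha$-quantile of $\sum_{i=1}^nx_iD_i$. By the theorem of \citet{VT}, it is valid at level $\alpha$ for every $n$ and $\alpha$; see also Theorem~6 of \citet{BLM}. It is $1$-Lipschitz in $\x$ for the maximum norm, so Theorem~\ref{thm:exist}(b) applies to it. The law of the sum has support $[0,\max_ix_i]$. Hence $G_\alpha(\x)$ is jointly continuous on $[0,1]\times\Omega$, with $G_0=0$.

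\begin{definition}[valid and admissible families]
A \textbf{valid family} $(B_\alpha)_{0<\alpha<1}$ is a family of bounds, nondecreasing in $\alpha$, in which each $B_\alpha$ is valid at level $\alpha$. It is \textbf{admissible} if no other valid family is at least as large at every $\alpha$ and every sample.
\end{definition}

Admissibility of a family does not assert admissibility of its individual members. For families there are no exceptional levels.

\begin{theorem}[existence of admissible families]\label{thm:family}
For every $n\ge1$ and $\epsilon>0$ there is an admissible family with $A_\alpha\ge G_\alpha-\epsilon$ for all $\alpha\in(0,1)$.
\end{theorem}
\begin{proof}
Fix a countable dense set $L\subset(0,1)$ of transcendental numbers. Start from the family $G_{[\alpha]}(\lfloor\x\rfloor)$, where $[\alpha]$ rounds $\alpha$ down to a finite subset of $L\cup\{0\}$ containing $0$. For fine enough grids this valid family is at least $G_\alpha-\epsilon$. At every step our family will have tame members and will be a right-continuous step function of $\alpha$, with finitely many breakpoints, all in $L$.

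Enumerate the pairs $(Q,\beta)$ with $Q$ a rational box and $\beta\in L$. To treat a pair, add $\beta$ to the breakpoints. Choose a partition for which all current members are tame and the sides of $Q$ are unions of cells. Cut $Q$ into finitely many boxes that are small at every breakpoint. On each of these boxes in turn, let $g$ be the minimum of the ceilings $\overline{B_\gamma}$, computed at level $\gamma$, over the breakpoints $\gamma\ge\beta$. Replace $B_\alpha$ on that box by $\max(B_\alpha,g)$ for all $\alpha\ge\beta$.

By Proposition~\ref{prop:raise}, the new family is tame and is valid at the breakpoints, hence at all levels. Any valid family $A'$ above it satisfies $A'_\beta\le A'_\gamma\le\overline{B_\gamma}$ for the breakpoints $\gamma\ge\beta$. So $A'_\beta=g$ on the box.

Let $B^\infty$ be the increasing limit of these families. Every valid family above $B^\infty$ agrees with it at all levels in $L$. Put $A_\alpha=\inf\{B^\infty_\beta:\beta\in L,\ \beta>\alpha\}$. This bound is valid at every level above $\alpha$, hence at $\alpha$, and $A\ge B^\infty$. If $A'\ge A$ is a valid family, then $A'_\alpha\le A'_\beta=B^\infty_\beta$ for all $\beta\in L$ above $\alpha$. Thus $A'=A$.
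\end{proof}

\section{Admissible bounds close to the normal-theory bound}
Theorem~\ref{thm:exist} controls an admissible bound only from below. We now control it from both sides. In this section $\alpha<1/2$, $z=\Phi^{-1}(1-\alpha)$, and
\[
V(\x)^2=\sum_i(x_i-\bar x)^2,\qquad Z(\x)=\bar x-zV(\x)/n .
\]
Thus $Z=\bar x-z\hat\sigma/\sqrt n$, where $\hat\sigma^2$ is the variance of the empirical distribution.

\begin{theorem}[admissibility within $O(1/n)$ of the normal-theory bound]\label{thm:normal}
Let $0<\alpha<1/2$, and let $S$ be $[0,1]$ or a finite subset of it containing $0$ and $1$. There is a constant $C$, depending only on $\alpha$ and, in the finite case, on $|S|$, with the following property. For every $n$ there is a valid bound $B$, which is a step bound if $S=[0,1]$, such that every valid $A\ge B$ satisfies
\begin{equation}\label{eq:near}
|A(\x)-Z(\x)|\le C/n\qquad\text{for all }\x\in\Omega(S,n).
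\end{equation}
Consequently an admissible bound satisfying \eqref{eq:near} exists if $S$ is finite, or if $S=[0,1]$ and $\alpha$ is transcendental.
\end{theorem}

The last sentence follows from the rest by the remark after \eqref{eq:ceil} and by Theorem~\ref{thm:exist}(a). The rate is optimal: at $(1,\dots,1)$ we have $Z=1$, while every valid bound is at most $\alpha^{1/n}\le1-(1-\alpha)/n$. The explicit bound $\max(0,Z-C/n)$ lies below $A$, so it is valid, and it is within $2C/n$ of $A$.

It is easy to make $Z$ valid by subtracting $O(1/n)$. The work lies in the upper estimate, because a sample of tiny probability can usually be raised a long way. To prevent this, we arrange that each sample is charged by a distribution, with a suitable mean, whose error probability is already almost $\alpha$.

\subsection{A normal approximation}
Since $V^2\le n\bar x$, we have $-z^2/(4n)\le Z\le\bar x$. For a distribution with variance $\sigma^2$ we write $s=\sigma\sqrt n$.

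\begin{lemma}[effect of a shift of order $1/n$]\label{lem:BE}
There are constants $K_0$ and $s_0$, depending only on $\alpha$, such that for all $n$ and all $F$ on $[0,1]$:
\begin{enumerate}
\item[(a)] $\pr_F\{Z>\mu(F)+K_0/n\}\le\alpha-\min(\alpha/2,1/s)$;
\item[(b)] $\pr_F\{Z>\mu(F)-K_0/n\}\ge\alpha+2/s$ if $s\ge s_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $W=\sum_i(X_i-\mu)$, so that $n(Z-\mu)=W-zV$. By \citet{BG}, the distribution function of $W/V$ differs from $\Phi$ by at most an absolute constant times $E|X-\mu|^3/(\sigma^3\sqrt n)$. This ratio is at most $1/s$. Also $V^2=\sum_i(X_i-\mu)^2-W^2/n$. The sum has mean $s^2$ and variance at most $s^2$, and $EW^2/n\le1/4$. Chebyshev's and Markov's inequalities give $\pr\{V\notin[s/2,2s]\}\le5/s^2$. So there is an absolute constant $c$ such that, for $s\ge1$ and $K>0$,
\begin{align*}
\pr\{W-zV>K\}&\le1-\Phi\bigl(z+K/(2s)\bigr)+c/s,\\
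\pr\{W-zV>-K\}&\ge1-\Phi\bigl(z-K/(2s)\bigr)-c/s .
\end{align*}
Choose $s_0\ge1$ with $\Phi'(z+1)s_0/2\ge c+2$. Taking $K=s_0$ proves both claims for $s\ge s_0$ and any $K_0\ge s_0$. For $s<s_0$, the probability in (a) is at most $\pr\{W>K_0\}\le s_0^2/K_0^2$. So $K_0=s_0\sqrt{2/\alpha}$ works.
\end{proof}

\subsection{Finite supports}
Here an explicit order does the job: rank samples by $Z$, with a small bonus for samples in which every support point appears.

\begin{proof}[Proof of Theorem~\ref{thm:normal} for finite $S$]
Let $m=|S|$. Call a sample \emph{full} if it contains every point of $S$, and put
\[
T=Z+(2K_0/n)\1_{\text{full}},\qquad B(\x)=\min\bigl\{1,\ v(\{T\ge T(\x)\})\bigr\}.
\]
This is a Buehler bound. It is valid, because a nonempty error set has the form $\{T\ge T(\x)\}$ with $\mu(F)<v(\{T\ge T(\x)\})$. Lemma~\ref{lem:BE}(a) gives $B\ge T-3K_0/n\ge Z-3K_0/n$.

Let $c=c(\alpha,m)$ be large, let $\nu\in[c/n,1-c/n]$, and put $U=\{T>\nu+K_0/n\}$ and $\gamma=\min(\nu,1-\nu)$. Mixing the uniform distribution on $S$, with weight $\gamma$, and a suitable distribution on $\{0,1\}$ gives an $F$ of mean $\nu$. It satisfies $n\gamma/(2m)\le s^2\le n\gamma$. By Lemma~\ref{lem:BE}(b),
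\[
\pr_F(U)\ge\alpha+2(n\gamma)^{-1/2}-me^{-n\gamma/m}>\alpha,
\]
since $n\gamma\ge c$. Let $F^*$ minimize the mean subject to $\pr(U)\ge\alpha$. Its mean $\mu^*$ is at most $\nu$. If $F^*$ missed a point of $S$, then $T=Z$ almost surely, and Lemma~\ref{lem:BE}(a) would give $\pr_{F^*}(U)<\alpha$. So $F^*$ charges every sample.

For $\x\notin U$ we thus have $\pr_{F^*}(U\cup\{\x\})>\alpha$. Moving a little mass to $0$ shows that $v(U\cup\{\x\})<\mu^*$. On $U$ we have $B\ge\min(1,v(U))\ge\mu^*$. By \eqref{eq:basic}, every valid $A\ge B$ has $A(\x)<\mu^*\le\nu$.

Given any $\x$, take $\nu=\max(T(\x)-K_0/n,\,c/n)$. If $\nu\le1-c/n$, then $\x\notin U$ and $A(\x)<\nu$. Otherwise $A(\x)\le1<\nu+c/n$. In both cases $A(\x)\le Z(\x)+C/n$.
\end{proof}

\subsection{A design based on the birthday problem}
On the interval no distribution charges every sample. We instead use events whose probability can approach $\alpha$ only if each of up to $n$ prescribed cells has mass. For the rest of this section $n$ is sufficiently large in terms of $\alpha$, and all implied constants depend only on $\alpha$. For smaller $n$, Theorem~\ref{thm:normal} holds with $B=0$ after enlarging $C$.

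\begin{lemma}[a design that forces all targets to be charged]\label{lem:design}
There is a $k=O(n^2)$ such that $n-2$ draws from any distribution on $k$ labels are distinct with probability at most $\alpha+O(1/n)$, and such that the following holds. Take $d$ \emph{target} labels, where $1\le d\le n$, and $k$ \emph{private} labels. There is a family $\mathcal H$ of $n$-element sets of labels, each containing at most two targets, for which $P(q)=n!\sum_{H\in\mathcal H}\prod_{i\in H}q_i$ has these properties on probability vectors $q$:
\begin{enumerate}
\item[(a)] $\alpha<\max P\le\alpha+2^{1-n}$;
\item[(b)] if $P(q)\ge\alpha-2n^{-21}$, then every target has weight at least $2n^{-7}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Maclaurin's inequality, draws from $k$ labels are most likely to be distinct under the uniform distribution. Let $k$ be the least integer $k\ge n$ with $L_k=\prod_{i<n}(1-i/k)>\alpha$. From $1-n^2/(2k)\le L_k\le e^{-n(n-1)/(2k)}$ we see that $k$ is of order $n^2$. Hence $L_k/L_{k-1}=1+O(n^{-2})$ and $L_k\le\alpha+O(n^{-2})$. Omitting the last two factors of $L_k$ gives the claim about $n-2$ draws.

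Start with all $n$-element sets that contain at most two targets. Then $\max P\ge L_k>\alpha$. Delete the sets that contain no target, one at a time. Each deletion lowers $\max P$ by at most $n!/n^n\le2^{1-n}$. If all were deleted, the number of target draws would have to be $1$ or $2$. A binomial count with $n\ge4$ trials takes these values with probability at most $1/2+3/8$, so $\max P$ would be at most $\frac78(\alpha+O(1/n))<\alpha$. Stopping at the last family with $\max P>\alpha$ gives (a).

For (b), put $\lambda=\max P$, so that $\lambda-P(q)\le n^{-20}$. Note that $P\le\lambda$ also on nonnegative vectors with sum less than $1$. Let $y$ be the total target weight. We first show that $y\ge cn^{-5}$ for some $c=c(\alpha)>0$, and we may assume $y\le1/2$. Setting the target weights to zero gives a vector $q^0$ with $P(q^0)\ge P(q)-ny$. Some private label $j$ has $q_j\ge1/(2k)$. In $q^0$, move half of its weight to a target $i$.

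All sets with one target belong to $\mathcal H$. Hence the sets that do not contain both $i$ and $j$ still contribute at least $P(q^0)$. The sets containing both contribute $n(n-1)\rho\,q_j^2/4$, where $\rho$ is the probability under $q$ that $n-2$ draws are distinct private labels other than $j$. A union bound gives $P(q^0)\le\binom n2\rho$. Therefore
\[
\lambda\ge P(q^0)\bigl(1+q_j^2/2\bigr)\ge\bigl(P(q)-ny\bigr)\bigl(1+1/(8k^2)\bigr),
\]
which yields $y\ge cn^{-5}$. So some target has weight at least $cn^{-6}$.

Finally, $P$ is multilinear and symmetric in the targets. Averaging the weights of two targets $i$ and $i'$ in $q$ increases $P$ by $n(n-1)\rho'(q_i-q_{i'})^2/4$, where $\rho'$ is the probability that $n-2$ draws are distinct private labels. Again $P(q)\le\binom n2\rho'$. Hence $P(q)(q_i-q_{i'})^2/2\le n^{-20}$, and all target weights differ by $O(n^{-10})$. This proves (b).
\end{proof}

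\subsection{The interval}
Let $K\ge K_0$ be a constant, to be fixed in Lemma~\ref{lem:close}, and put
\[
R=K+7+2z,\qquad\delta=n^{-9n},\qquad h=\delta/(3n^2).
\]
Let $\lfloor\cdot\rfloor$ round down to multiples of $h$. In this subsection a \emph{cell} is a set on which this rounding is constant. Define $B_0(\x)=\max\{0,Z(\lfloor\x\rfloor)-(K+1)/n\}$. Rounding changes $Z$ by at most $(1+z)h\le1/n$, so
\begin{equation}\label{eq:base}
Z-(K+2)/n\le B_0\le\max(0,Z-K/n).
\end{equation}

A \emph{height} is a positive multiple $r$ of $R/n$ with $r\le1-2/n$. Its \emph{window} is $[r,r+1/n]$. An \emph{anchor} $g$ consists of a height and a set of between $1$ and $n$ \emph{target cells}, at most $n/2$ of which meet the window. There are finitely many anchors.

Give each anchor $k$ \emph{private points} in its window, lying in distinct cells that are not its target cells. Choose them so that different anchors have no private point in common. A point is \emph{foreign} to $g$ if it is neither private to $g$ nor in a target cell of $g$. Use the target cells and private points of $g$ as the labels in Lemma~\ref{lem:design}. Let $E_g$ be the set of samples whose observations carry $n$ distinct labels forming a member of $\mathcal H$.

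A sample in $E_g$ has at most two observations outside the window. So $\bar x\ge r-2/n$ and $V\le2$, which gives
\begin{equation}\label{eq:onE}
Z\ge r-(2+2z)/n\quad\text{and}\quad B_0\ge r-(R-3)/n\qquad\text{on }E_g .
\end{equation}
Put $e_g(F)=\pr_F(\{B_0>\mu(F)\}\cup E_g)$.

\begin{lemma}[distributions that nearly exhaust the error level]\label{lem:close}
The constant $K=K(\alpha)$ can be chosen so that the following holds. If $g$ has height $r$ and $e_g(F)>\alpha-n^{-21}$, then $\mu(F)\in[r-1/n,r+2/n]$, the points foreign to $g$ have total mass at most $n^{-20}$, and each target cell of $g$ has mass at least $n^{-7}$.
\end{lemma}
\begin{proof}
Let $\Lambda/n$ be the mass outside the private points of $g$, and let $J$ be the number of observations there. Then
\[
r-\Lambda/n\le\mu(F)\le r+(1+\Lambda)/n,\qquad s^2\le nE(X-r)^2\le\Lambda+1,
\]
and $\pr_F(E_g)\le\pr\{J\le2\}\le4E\,2^{-J}\le4e^{-\Lambda/2}$.

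Choose $\Lambda_0$ so that $4e^{-\Lambda/2}\le\frac12\min(\alpha/2,(\Lambda+1)^{-1/2})$ for all $\Lambda\ge\Lambda_0$. For such $\Lambda$, Lemma~\ref{lem:BE}(a) and \eqref{eq:base} give $e_g(F)\le\alpha-\frac12\min(\alpha/2,(n+1)^{-1/2})$, contrary to assumption. So $\Lambda<\Lambda_0$.

It follows that $\pr\{J=3\}\ge c_0\Lambda^3$ with $c_0=e^{-\Lambda_0}/7$. Conditioning on which observations are private, and using the first claim of Lemma~\ref{lem:design}, we get
\[
\pr_F(E_g)\le(\alpha+O(1/n))(1-c_0\Lambda^3).
\]
Choose an integer $\ell\ge100$ with $\Lambda_0^{\ell-3}/\ell!\le\alpha c_0/2$, and set $K=\max(K_0,\ell+1+\Lambda_0)$. An error of $B_0$ requires $\bar x>\mu(F)+K/n$. Since $\bar x\le r+(1+J)/n$, it requires $J\ge\ell$. This has probability at most $\Lambda^\ell/\ell!\le\alpha c_0\Lambda^3/2$. Therefore
\[
\alpha-n^{-21}<e_g(F)\le\alpha+O(1/n)-\alpha c_0\Lambda^3/2 .
\]
Thus $\Lambda\le n^{-1/4}$, which gives the claim about the mean. It also shows that $B_0$ errs with probability at most $n^{-25}$.

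Let $f$ be the foreign mass, and let $q$ be the conditional distribution of the labels. Then $(1-f)^nP(q)=\pr_F(E_g)\ge\alpha-2n^{-21}$. Lemma~\ref{lem:design}(a) gives $f\le n^{-20}$, and Lemma~\ref{lem:design}(b) gives the claim about the target cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal} for {$S=[0,1]$}]
Define
\[
t_g=\inf\{\mu(F):e_g(F)>\alpha-\delta\},\qquad B=\max\Bigl(B_0,\ \max_g\,t_g\1_{E_g}\Bigr).
\]
The set defining $t_g$ is nonempty by Lemma~\ref{lem:design}(a). By Lemma~\ref{lem:close}, $t_g\in[r-1/n,r+2/n]$, where $r$ is the height of $g$. So \eqref{eq:base} and \eqref{eq:onE} give $|B-Z|=O(1/n)$. Also $B$ is a step bound for the partition obtained by cutting the cells at all private points and making each of these a cell.

\medskip\noindent\textbf{Validity.} Given $F$, let $w_{g'}$ be the mass of the private points of $g'$, and let $g$ maximize it. Every other anchor has $w_{g'}\le1/2$, so
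\[
\sum_{g'\ne g}\pr_F(E_{g'})\le\sum_{g'\ne g}n^2w_{g'}^{\,n-2}\le n^22^{3-n}<n^{-21}.
\]
If $e_g(F)\le\alpha-n^{-21}$, we are done. Otherwise the conclusions of Lemma~\ref{lem:close} hold for $g$.

The errors caused by $B_0$ and by $g$ together have probability at most $\alpha-\delta$. If $\mu(F)<t_g$, this is the definition of $t_g$. If $\mu(F)\ge t_g$, then $g$ causes no error and Lemma~\ref{lem:BE}(a) applies. Now consider another anchor $g'$, with height $r'$.
\begin{itemize}
\item If $r'<r$, then $t_{g'}\le r-(R-2)/n<\mu(F)$, so $g'$ causes no error.
\item If $r'>r$, then $B_0\ge r+3/n>\mu(F)$ on $E_{g'}$ by \eqref{eq:onE}. These errors have already been counted.
\item If $r'=r$, a sample in $E_{g'}$ has at least $n-2$ observations that are private to $g'$. They lie in distinct cells meeting the common window, and at most $n/2$ of these are target cells of $g$. So at least $n/2-2$ observations are foreign to $g$.
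\end{itemize}
The event in the last case does not depend on $g'$, and its probability is at most $2^nn^{-20(n/2-2)}\le\delta$. Hence $B$ is valid.

\medskip\noindent\textbf{No sample can be raised far.} Let $A\ge B$ be valid and fix $\x$. We show that $A(\x)\le B(\x)+(2R+3)/n$. If fewer than two heights exceed $B(\x)+1/n$, the right side exceeds $1$. Otherwise take the two smallest such heights. No cell meets both windows, so one of the windows meets at most $n/2$ of the cells occupied by $\x$. Let $g$ be the anchor at that height whose target cells are the cells occupied by $\x$. Then
\[
B(\x)<t_g\le B(\x)+(2R+3)/n .
\]

Choose $F$ with $e_g(F)>\alpha-\delta$ and $t_g\le\mu(F)<t_g+h$. Put $U=\{B_0>\mu(F)\}\cup E_g$. We have $B\ge t_g$ on $U$, so $\x\notin U$. In each target cell, spread the mass of $F$ equally over the values of $\x$ in that cell, and call the result $F'$. This does not change the probability of $U$, and $\mu(F')<t_g+2h$. By Lemma~\ref{lem:close}, each value of $\x$ now has mass at least $n^{-8}$. Hence
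\[
\pr_{F'}(U\cup\{\x\})>\alpha-\delta+n^{-8n}\ge\alpha+\delta .
\]
Mix $F'$ with the point mass at $0$, giving the latter weight $\delta/n$. The probability of $U\cup\{\x\}$ drops by at most $\delta$. Since $t_g\ge1/n$, the new mean is less than $t_g+2h-\delta/n^2<t_g$. So $v(U\cup\{\x\})<t_g$, and \eqref{eq:basic} forces $A(\x)<t_g$.
\end{proof}

\section{On the non-existence of admissible improvements}
We now show that Theorem~\ref{thm:exist} does not extend to all valid bounds. In this section $n=2$ and $\alpha\le1/6$. A set of samples is then a graph on $[0,1]$, possibly with loops. Call a graph \emph{safe at $t$} if it has probability at most $\alpha$ under every finitely supported $F$ with $\mu(F)<t$. By Lemma~\ref{lem:elem}(c), a bound $B$ is valid exactly when $\{B\ge t\}$ is safe at $t$ for every $t>0$.

For $k\ge2$ put
\[
q(s_1,\dots,s_k)=\frac{(\sum_is_i)^2}{k-1}-\sum_is_i^2,\qquad w_i=\frac12\,\frac{\partial q}{\partial s_i}=\frac{\sum_js_j}{k-1}-s_i .
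\]
In particular $q(a,b)=2ab$. The next lemma is a weighted form of the argument of \citet{MS}.

\begin{lemma}[safety is decided by cliques]\label{lem:clique}
Let $t=\sqrt{\alpha\ell}$ with $1.32\le\ell\le1.33$.
\begin{enumerate}
\item[(a)] A graph is safe at $t$ if and only if it has no loops, no edge has an endpoint below $1/2$, and each of its finite cliques is safe at $t$.
\item[(b)] A loopless clique on $s_1,\dots,s_k\in[1/2,1]$ with all $w_i>0$ is safe at $t$ if and only if $q(s_1,\dots,s_k)\ge\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Unassigned mass is always placed at $0$. Weights on $[1/2,1]$ with first moment less than $t$ have total less than $2t<1$, so they define a distribution.

A loop is unsafe: give its point mass $1.1\sqrt\alpha$. An edge with an endpoint below $1/2$ is unsafe: give that endpoint mass $1.1\sqrt\alpha$ and the other mass $\sqrt\alpha/2$. Now suppose that neither occurs, and move all mass on $[0,1/2)$ to $0$. If two charged points $a,b\ge1/2$ are not adjacent, the probability of the graph is affine along the segment on which $ap_a+bp_b$ is constant. So one of them can be removed without changing the mean or lowering the probability. Repeating this leaves a clique, which proves (a).

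For (b), let $M$ be the adjacency matrix of the clique, so that its probability is $p^\top Mp$. We have $Mw=s$ and $w^\top Mw=q>0$. Since $M$ has exactly one positive eigenvalue, the reverse Cauchy--Schwarz inequality gives $p^\top Mp\le(s^\top p)^2/q$. Equality holds when $p$ is proportional to $w$. So the supremum of the probability over $s^\top p<t$ is $\alpha\ell/q$.
\end{proof}

\begin{theorem}[the admissible bounds are not a complete class]\label{thm:fail}
Let $n=2$ and $0<\alpha\le1/6$. There are a valid bound $B$ on $[0,1]$ and an $\epsilon>0$ such that no admissible bound satisfies $A\ge B-\epsilon$.
\end{theorem}
\begin{proof}
We arrange that an admissible improvement would define a set of Vitali type.

\medskip\noindent\textbf{Construction.} Let $h=0.99$, $L=[0.665,0.83)$ and $H=[0.83,1]\setminus\{h\}$. Put $\ell_0=q(h,0.9985,0.9985,0.9995)$. It lies between $q(h,0.998,0.998,0.998)=1.32264$ and $q(h,1,1,1)=1.3266$. Set
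\[
t_-=\sqrt{1.32\,\alpha},\qquad t_0=\sqrt{\ell_0\alpha},\qquad t_1=\sqrt{1.33\,\alpha}.
\]
By the implicit function theorem, for $b,b'$ in a small closed interval $J\subset(0.998,0.999)$ around $0.9985$, the equation $q(h,b,b',d)=\ell_0$ has a solution $d(b,b')\in(0.999,1)$. This function is continuous, symmetric and strictly decreasing in each variable. So the relation $d(b_1,b_2)=d(b_3,b_4)$ is closed and nowhere dense in $J^4$. Mycielski's theorem \citep[Theorem~19.1]{Kechris} gives a Cantor set $\mathcal C\subset J$ in which no four distinct points satisfy this relation. Together with strict monotonicity, this makes $d$ injective on two-element subsets of $\mathcal C$.

Identify $\mathcal C$ with $\{0,1\}^{\mathbb N}$, and write $b\sim b'$ if the two sequences differ in exactly one place. This relation has no triangles. Let $\Gamma$ be the graph on $H$ formed by the edges of the triangles $\{b,b',d(b,b')\}$ with $b\sim b'$. These are its only triangles, and the point $1$ is isolated in $\Gamma$.

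Choose a Borel injection $e$ from the two-element subsets of $H$ that are not edges of $\Gamma$ into $[0.82,0.83)$. Let $G$ consist of $\Gamma$ and the following edges:
\begin{itemize}
\item from $h$ to $1$, and from $h$ to each $d(b,b')$ with $b\sim b'$;
\item from $1$ to every point of $L$;
\item from each $e(\{u,u'\})$ to $u$ and to $u'$.
\end{itemize}
Injective Borel images of Borel sets are Borel \citep[Theorem~15.1]{Kechris}, so $G$ is Borel. For $b\in\mathcal C$ let $\x_b=(h,b)$. Define $B=t_1$ on $G$, $B(\x_b)=t_0$, and $B=0$ elsewhere.

\medskip\noindent\textbf{Validity.} Every edge of $\{B>0\}$ has $q\ge1.33$, since $2\cdot0.665=1.33$ and $2\cdot0.82\cdot0.83>1.36$. The neighbors of a point of $L$ are pairwise nonadjacent, and $h$ and $1$ have no common neighbor. So every clique of $\{B>0\}$ with at least three points is contained in one of the sets
\[
K_{b,b'}=\{h,b,b',d(b,b')\},\qquad b\sim b' .
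\]
Triangles in these sets have $q\ge1.5h^2>1.33$. The whole set has $q=\ell_0$, and it is not a clique of $G$. By Lemma~\ref{lem:clique}, $G$ is safe at $t_1$ and $\{B>0\}$ is safe at $t_0$. Hence $B$ is valid.

\medskip\noindent\textbf{Rigidity.} Choose $\epsilon>0$ with $t_0-\epsilon>t_-$ and $t_1-\epsilon>t_0$. Let $A\ge B-\epsilon$ be valid. The graph $G'=\{A\ge t_-\}$ is safe at $t_-$ and contains $\{B>0\}$. On $[0.665,1]^3$ all $w_i$ are positive, so $q$ is increasing there. A triangle in this range with a vertex in $L$ thus has $q\le q(1,1,0.83)=1.31555<1.32$, and it cannot occur in $G'$.

Two facts follow. First, $G'$ agrees with $\Gamma$ on $H$, because a further edge $\{u,u'\}$ would form a triangle with $e(\{u,u'\})$. Second, $h$ has no neighbor $a\in L$, because $\{h,1,a\}$ would be a triangle. Nor has $h$ a neighbor $a<0.665$, by Lemma~\ref{lem:clique} and $2ha<1.32$. Consequently every clique of $G'$ that contains the edge $\x_b$ lies in some $K_{b,b'}$.

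\medskip\noindent\textbf{A nonmeasurable set.} Suppose that $A$ is admissible, and consider the Borel set $I=\{b\in\mathcal C:A(\x_b)>t_0\}$. If $b\sim b'$ were both in $I$, then $K_{b,b'}$ would be a clique of $\{A\ge t\}$ for some $t\in(t_0,t_1)$. This is unsafe by Lemma~\ref{lem:clique}(b). So $I$ contains no such pair.

Suppose next that $b\notin I$ and that no $b'\sim b$ is in $I$. Raise $A(\x_b)$ to $t_1-\epsilon$. This changes $\{A\ge t\}$ only for $t\in(t_-,t_1)$, and every new clique contains $\x_b$ and lies in some $K_{b,b'}$. The proper subsets of $K_{b,b'}$ are safe at $t$. The whole set is a clique only if $t\le A(\x_{b'})\le t_0$, and then it is safe too. So the raised bound is valid, contradicting admissibility.

Let $\tau_j$ flip the $j$th coordinate of a sequence. We have shown that
\[
I\cap\tau_jI=\emptyset\ \text{ for all }j,\qquad\mathcal C=I\cup\bigcup_j\tau_jI .
\]
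Let $\pi$ be the fair-coin measure on $\mathcal C$, which each $\tau_j$ preserves. Approximating $I$ by sets that depend on finitely many coordinates shows that $\pi(I\cap\tau_jI)\to\pi(I)$. So the first identity gives $\pi(I)=0$, and the second then gives $\pi(\mathcal C)=0$. This is a contradiction.
\end{proof}

The proof applies unchanged to universally measurable $A$. So the conclusion is not an artifact of requiring bounds to be Borel.

\section{Summary of results}
We have studied samplewise admissibility of lower confidence bounds for the mean of an arbitrary distribution on $[0,1]$. Two features of the finite theory are lost there. A Buehler bound with unbreakable ties can be inadmissible. For $n=2$ and $\alpha\le1/6$, a valid bound can have no measurable admissible improvement.

Admissible bounds nevertheless exist for every sample size at every transcendental level, and at these levels one lies above each continuous valid bound after an arbitrarily small shift. Nested families that are admissible as families exist with no exceptional levels. Admissibility is also compatible with the usual large-sample formula. For $\alpha<1/2$, an admissible bound can be uniformly within $O(1/n)$ of the normal-theory bound, on every finite support and, when $\alpha$ is transcendental, on the interval.

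Three questions are left open. The first is existence on the interval at a single algebraic level, where the proof of Lemma~\ref{lem:gap} does not apply. The second is whether the shift $\epsilon$ can be removed for continuous bounds, in particular for Gaffke's. The third concerns computation. Our bounds can be approximated to $O(1/n)$ in linear time, but we give no efficient method for evaluating them exactly, and we do not claim that they are monotone or continuous.

\section{Disclosure}
This paper, including its proofs, was written by an AI system.

\end{document}
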